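\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\id}{{\rm id}}
\newcommand{\eop}{\hfill$\square$\medskip}

\title{\LARGE\bf Obstacle Avoidance from Every Initial State for Nonholonomic Systems of Arbitrary Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study obstacle avoidance for driftless control-affine systems of class $C^k$, $3\le k\le\infty$, whose Lie brackets of length at most $k$ span the state space. In any open connected free space, we construct a single time-varying feedback of class $C^{k-1}$ under which the target is Lyapunov stable and attracts every initial state. The bound on the controls and the eventual rate of convergence can both be prescribed. Trajectories issued at time zero are almost as safe, in terms of a given potential function, as the best path to the target. If the potential is $C^1$ and its critical points lie in a compact set, we also construct a bounded continuous periodic feedback under which every trajectory converges exponentially. Unless the free space is contractible, stability in the first result cannot be uniform in the initial time, and stability in the second is impossible. Both results hold for classical and for sampled solutions.
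\end{abstract}

\section{Introduction}

Potential functions are a standard tool for steering a system among obstacles. Their weak point is topological: obstacles force a navigation function to have saddle points, so its gradient flow misses the target from some initial states~\cite{Kod90}. Nonholonomic constraints add a second difficulty, as they rule out stabilization by regular time-invariant feedback~\cite{Bro83}.

Without obstacles, the second difficulty is well understood. Coron~\cite{Cor92} proved that bracket-generating driftless systems on $\R^n$ are globally stabilized by smooth periodic feedback. Exponential stabilizers were designed in~\cite{MM97,MPS99,GZ24}, and the recent paper~\cite{GHZ26} obtains hyperexponential decay to a small neighborhood of the target for any degree of nonholonomy. For free spaces with obstacles, Grushkovskaya and Zuyev~\cite[Theorem~1]{GZ18} considered $C^3$ systems with a global frame of brackets of length at most three. They proved that the sampled solutions under an explicit oscillating feedback with a small period avoid the obstacles and approach the \emph{set of critical points} of the potential. The method was developed further in~\cite{GZ23}. In both papers, every critical point is an equilibrium of the closed loop, so the target is not reached from all initial states. The usual way to achieve global convergence on a non-contractible space is to give up continuity and use discontinuous~\cite{MKS06} or hybrid~\cite{MS} feedback. This is motivated by the obstructions surveyed in~\cite{JM23}, which extend to uniform stabilization by time-varying feedback~\cite{BPM13}.

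We show that continuity need not be given up. Theorem~\ref{thm1} replaces the critical set in~\cite[Theorem~1]{GZ18} by the target itself, for all initial states and under weaker hypotheses. It allows any degree of nonholonomy and any connected free space, and needs no global frame. The sampling period, the control bound and the eventual convergence rate are arbitrary, and the target is stable in the nonuniform sense (cf.~\cite{KT03}). Theorem~\ref{thm2} keeps the periodicity of the feedback in~\cite{GZ18}. For potentials without critical points near the boundary, it gives exponential convergence of all trajectories, though not stability. Unlike the controls of~\cite{GZ18}, ours are not given by closed formulas.

The problem and the notation are described in the rest of this section. Section~2 contains the results and Section~3 three examples. All proofs are in the Appendix.

\subsection{Problem statement \& Main idea}

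Let the free space $D\subset\R^n$, $n\ge2$, be open and connected, and consider
\begin{equation}\label{sys}
\dot x=\sum_{i=1}^m u_if_i(x),\qquad x\in D,\quad u\in\R^m .
\end{equation}
The set $D$ may be unbounded, its boundary may be irregular, and there may be infinitely many obstacles. Our problem is the following: \emph{given a target $x^*\in D$, find one continuous feedback $u(t,x)$ under which every solution of~\eqref{sys} stays in $D$ and tends to $x^*$.}

Instead of steering trajectories away from the saddle points, we move the saddle points to the target. Every trajectory of the gradient flow of a proper Morse function converges to a critical point. If this flow is composed with diffeomorphisms that carry the critical points closer and closer to $x^*$, then every trajectory converges to $x^*$. In the periodic case, we collapse a ball containing all critical points onto $x^*$.

The resulting maps are then reproduced exactly by~\eqref{sys}. They become more and more distorted near $x^*$, so the main analytic task is to keep the controls bounded. This rests on Lemma~\ref{lem2}: near the target, the control effort needed to produce a diffeomorphism can be bounded independently of its derivatives.

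\subsection{Preliminaries}

\paragraph{Notations and definitions}
For a word $I=(i_1,\dots,i_p)$, the bracket $f_I=[f_{i_1},[\dots,[f_{i_{p-1}},f_{i_p}]\dots]]$ has length $p$. We write $e^{tX}$ for the flow of a vector field $X$, $\psi_*X$ for its image under a diffeomorphism $\psi$, and $H_*$ for integral homology. For an open set $\Omega\subset\R^n$, let $\G(\Omega)$ be the group of time-one maps of smooth time-dependent vector fields with compact support in $\Omega$. These maps are extended by the identity outside $\Omega$. For $\varepsilon>0$, put $t_j=j\varepsilon$.

A \emph{classical solution} under a feedback $u(t,x)$ solves~\eqref{sys} with $u=u(t,x(t))$. The sampled notion below is the one used in~\cite{GZ18}.

\begin{definition}
A $\pi_\varepsilon$-solution is an absolutely continuous function that starts at one of the instants $t_j$ and solves~\eqref{sys} with $u=u(t,x(t_l))$ on each subsequent interval $[t_l,t_{l+1})$.
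\end{definition}

\begin{definition}
The point $x^*$ is stable if, for each initial time $t^0$ and each neighborhood $\Omega$ of $x^*$, there is a neighborhood $V$ of $x^*$ such that $x(t^0)\in V$ implies $x(t)\in\Omega$ for all $t\ge t^0$. It is uniformly stable if $V$ can be chosen independently of $t^0$.
\end{definition}

\section{Main result}

\begin{assumption}\label{as1}
For some $k$ with $3\le k\le\infty$, the fields $f_i$ belong to $C^k(D;\R^n)$, and the brackets $f_I(x)$ of length at most $k$ span $\R^n$ at each $x\in D$.
\end{assumption}

\begin{assumption}\label{as2}
The potential $P:D\to\R$ is continuous, and the sets $\{P\le c\}$, $c\in\R$, are compact.
\end{assumption}

Such a potential always exists, for instance $P(x)=\|x\|+1/{\rm dist}(x,\partial D)$. Let $d$ be the least integer such that the brackets of length at most $d$ span $\R^n$ at $x^*$. Define
$$
P_*(x)=\inf_\gamma\,\max_{0\le s\le1}P(\gamma(s)),
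$$
where $\gamma$ ranges over all continuous paths in $D$ from $x$ to $x^*$. Whatever the control, a trajectory that starts at $x^0$ and tends to $x^*$ satisfies $\sup_tP(x(t))\ge P_*(x^0)$.

\begin{theorem}\label{thm1}
Let Assumptions~\ref{as1} and~\ref{as2} hold, let $\varepsilon,U,\delta>0$, and let $\rho:[0,\infty)\to(0,\infty)$ be any continuous function tending to zero. Then there is a feedback $u\in C^{k-1}([0,\infty)\times D;\R^m)$, with $\|u\|\le U$ and $u(t,x^*)=0$, whose classical solutions have the following properties.
\begin{itemize}
\item[(i)] For every $t^0\ge0$ and every $x^0\in D$, the solution with $x(t^0)=x^0$ exists and stays in $D$ for all $t\ge t^0$, and there is $T=T(t^0,x^0)$ such that
$$\|x(t)-x^*\|\le\rho(t)\quad\text{for all }t\ge T.$$
\item[(ii)] The point $x^*$ is stable.
\item[(iii)] If $t^0=0$, then $P(x(t))\le P_*(x^0)+\delta$ for all $t\ge0$.
\end{itemize}
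The same statement holds, with another feedback, for $\pi_\varepsilon$-solutions.
\end{theorem}

The feedback in Theorem~\ref{thm1} is not periodic. Periodicity is possible under one more hypothesis.

\begin{theorem}\label{thm2}
Let Assumptions~\ref{as1} and~\ref{as2} hold with $P\in C^1(D)$, and suppose that $\nabla P\ne0$ on $\{P\ge c\}$ for some $c>P(x^*)$. For any $\varepsilon,U,\delta>0$, there are constants $C,\lambda>0$ and a continuous $\varepsilon$-periodic feedback, of class $C^{k-1}$ for $x\ne x^*$, such that
$$\|u(t,x)\|\le\min\{U,\,C\|x-x^*\|^{1/d}\}$$
and the following properties hold.
\begin{itemize}
\item[(i)] For every $t^0\ge0$ and every $x^0\in D$, the classical solution with $x(t^0)=x^0$ is unique, stays in $D$ for all $t\ge t^0$, and satisfies $\|x(t)-x^*\|=O(e^{-\lambda t})$, with a constant depending on the solution.
\item[(ii)] $P(x(t))\le\max\{P(x^0),c\}+\delta$ for all $t\ge t^0$.
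\item[(iii)] For each compact $K\subset D$ there is $C_K$ such that, for all $t^0\ge0$, $x^0\in K$ and $0<\mu<1/2$,
$${\rm meas}\,\{t\ge t^0:\|x(t)-x^*\|\ge\mu\}\le C_K\ln(1/\mu).$$
\end{itemize}
The same statement holds, with another feedback, for $\pi_\varepsilon$-solutions.
\end{theorem}

Thus a trajectory may make a late excursion, but the total time it spends away from the target obeys a uniform logarithmic bound, as under exponential stability.

The next statement shows that the restrictions in the two theorems are forced by topology. Part~(a) is a version of a known obstruction~\cite{BPM13,JM23}, and the other parts follow from the same argument.

\begin{proposition}\label{prop}
Under Assumptions~\ref{as1} and~\ref{as2}, consider a continuous feedback and either its $\pi_\varepsilon$-solutions or its classical solutions, the latter assumed unique. Suppose that all of them stay in $D$ and tend to $x^*$.
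\begin{itemize}
\item[(a)] The set $D$ is contractible in each of these cases: $x^*$ is uniformly stable; $x^*$ is stable and the feedback is $\varepsilon$-periodic; the convergence is uniform on compact sets of initial states.
\item[(b)] If the feedback is $\varepsilon$-periodic, then $H_*(D)$ is finitely generated.
\item[(c)] If $H_*(\{P<c'\})\to H_*(D)$ is not onto, then some solutions that start arbitrarily close to $x^*$, at suitable instants $t_j$, reach $\{P\ge c'\}$.
\end{itemize}
\end{proposition}

By~(b), the additional hypothesis of Theorem~\ref{thm2} cannot simply be dropped. By~(c), one cannot in general remove the condition $t^0=0$ from Theorem~\ref{thm1}(iii), or the level $c$ from Theorem~\ref{thm2}(ii).

\begin{remark}
The setting of~\cite[Theorem~1]{GZ18} is covered by Theorem~\ref{thm1}. Take $k=3$, and let $D$ be the component containing $x^*$ of the interior of the free space. The potential there is bounded, and the sets $\{P\le P(x^0)\}$, $x^0\in D$, are compact in $D$. Hence $P+1/(\sup_D P-P)$ satisfies Assumption~\ref{as2}. This function has the same critical points as $P$, and the bounds in Theorems~\ref{thm1}(iii) and~\ref{thm2}(ii) for it imply the corresponding bounds for $P$.

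Both theorems apply in this way to every navigation function~\cite{Kod90}. Its open sublevel sets are connected, so $P_*=P$, and Theorem~\ref{thm1}(iii) becomes $P(x(t))\le P(x^0)+\delta$.
\end{remark}

\section{Examples}

\paragraph{Motion around one obstacle}
The mechanism can be seen in closed form for the angle $\theta\in\R/2\pi\mathbb Z$ around an obstacle. Let
$$\dot\theta=1-\cos\theta-\frac{2\sin\theta}{1+t}.$$
The repelling zero of the right-hand side approaches the target $\theta=0$. For $\theta\ne0$, the variable $w=\cot(\theta/2)$ satisfies $\dot w=-1+2w/(1+t)$, so
$$w(t)=(1+t)+a(1+t)^2,\qquad a\in\R.$$
Thus $|w|\to\infty$, and every solution on the circle tends to $0$. The target is stable, because $|w|$ increases whenever $|w(t^0)|\ge1+t^0$. For small $a<0$, the solution passes behind the obstacle at the late time $1/|a|-1$, so the convergence is not uniform. Deleting the last term of the equation gives the classical example of an attractive unstable equilibrium, which is the model for Theorem~\ref{thm2}.

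\paragraph{Rigid body with oscillators}
The system
$$\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=x_1^2u_2-x_2^2u_1$$
is considered in~\cite{GZ18} in a ball with three disjoint spherical obstacles. Since $[f_1,[f_1,f_2]]=(0,0,2)^T$, Assumption~\ref{as1} holds with $k=\infty$. Apply Theorem~\ref{thm1} with $P=1/{\rm dist}(\cdot,\partial D)$ and $\rho(t)=e^{-t^2}$. We obtain a smooth feedback, of any prescribed amplitude, under which every trajectory eventually satisfies $\|x(t)-x^*\|\le e^{-t^2}$. If some path from $x(0)$ to $x^*$ keeps a distance $b$ from $\partial D$, then the trajectory keeps a distance at least $b/(1+\delta b)$.

Theorem~\ref{thm2} also applies, with $1/P$ equal to the product of the four quadratic functions that define $D$. As $H_2(D)=\mathbb Z^3$, no periodic feedback as in Proposition~\ref{prop} makes the target both stable and globally attractive.

\paragraph{A lattice of obstacles}
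Let $D$ be the complement in $\R^3$ of the closed balls of radius $1/4$ centered at $(\frac12,\frac12,\frac12)+\mathbb Z^3$. Take $x^*=0$ and
$$\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=x_1^pu_2,\qquad p\in\mathbb N,$$
so that $d=p+1$. The group $H_2(D)$ is not finitely generated, so Proposition~\ref{prop}(b) excludes periodic feedback. Theorem~\ref{thm1} still provides a smooth bounded feedback that solves the problem.

\section{Conclusions}

Under Assumption~\ref{as1}, one continuous bounded feedback solves the obstacle avoidance problem for all initial states in any connected free space. Topology restricts the uniformity of convergence and the use of periodic feedback, but it does not force any initial state to be lost. Our constructions require knowledge of $D$ and of the fields $f_i$, and we make no claim of robustness to persistent disturbances. It would be interesting to obtain the same conclusions with trigonometric controls as simple as those of~\cite{GZ18}.

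\section*{APPENDIX}

We use two standard facts from differential topology~\cite{Hir76}. First, a continuous (respectively, $C^1$) function on $D$ can be approximated by smooth Morse functions in the strong $C^0$ (respectively, $C^1$) topology. Second, if $\Omega\subset\R^n$ is open and connected and $n\ge2$, then $\G(\Omega)$ acts transitively on tuples of distinct points of any given finite length.

A \emph{move in $\Omega$} is a $C^{k-1}$ feedback $v$ with compact support in $(0,1)\times\Omega$. It \emph{realizes} the time-one map of its closed loop, and its \emph{cost} is
$$\int_0^1\sup_x\|v(t,x)\|\,dt .$$
A move leaves $\Omega$ invariant and keeps all other points at rest. Since~\eqref{sys} has no drift, moves can be reparametrized in time and reversed without changing their cost, and costs add under concatenation.

A move of cost less than $\eta$ can be run on any interval of length $T$ with amplitude at most $\eta/T$. Indeed, choose a smooth function $p(t)>\sup_x\|v(t,x)\|$ with $\int_0^1p=\eta$, and use $(T/\eta)\int_0^tp$ as the new time.

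The first lemma is a quantitative local form of the theorem of Agrachev and Caponigro~\cite{AC09}. The use of conjugated vector fields and the factorization along them come from that work.

\begin{lemma}\label{lem1}
Let $f=(f_1,\dots,f_m)$ satisfy Assumption~\ref{as1} on an open set $\Omega$, and let $K,K'\subset\Omega$ be compact with $K\subset{\rm int}\,K'$. For each $\eta>0$ there is $\omega>0$ such that every smooth diffeomorphism $h$ supported in $K$ with $\|h-\id\|_{C^1}\le\omega$ is realized by a move of cost less than $\eta$ supported in $K'$. The same $\omega$ works for all $C^k$ systems sufficiently $C^3$-close to $f$ on $K'$.
\end{lemma}

\noindent\emph{Proof.} Choose a smooth $\chi:\R^n\to[0,1]$ supported in $K'$ and equal to $1$ near $K$, and put $g_i=\chi f_i$. Fix finitely many words of length at most $k$ whose brackets span $\R^n$ at each point of $K$. For such a word $I=(i_1,\dots,i_p)$, the field
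$$
(e^{s_1g_{i_1}})_*\cdots(e^{s_{p-1}g_{i_{p-1}}})_*\,g_{i_p}
$$
is $C^{k-1}$ in $(s_1,\dots,s_{p-1},x)$. Its derivative $\partial_{s_1}\cdots\partial_{s_{p-1}}$ at zero equals $\pm f_I$ on $K$. Hence its mixed difference over $\{0,s\}^{p-1}$, divided by $s^{p-1}$, tends to $\pm f_I$ uniformly on $K$ as $s\to0$.

For small $s>0$, the terms of these differences therefore span $\R^n$ at each point of $K$. Denote them by $X_l=(\psi_l)_*g_{i(l)}$, $l=1,\dots,J$. The number $J$ does not depend on $s$, and $\psi_l$ is realized at cost $O(s)$. Fix $s$ so small that the total cost of all $\psi_l$ and $\psi_l^{-1}$ is less than $\eta/2$.

Let $X(x)$ be the matrix with columns $X_l(x)$, and put
$$E(x,a)=e^{a_JX_J}\circ\dots\circ e^{a_1X_1}(x),\qquad a\in\R^J.$$
The derivative of $b\mapsto E(x,X(x)^Tb)$ at $b=0$ is $X(x)X(x)^T$, which is invertible near $K$. The implicit function theorem gives a $C^{k-1}$ function $b(x,y)$, defined for $x$ near $K$ and $y$ near $x$, such that $E(x,X(x)^Tb(x,y))=y$ and $b(x,x)=0$. For small $\omega$, the function $a(x)=X(x)^Tb(x,h(x))$ extends by zero outside $K$. Since $k-1\ge2$, it satisfies
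$$E(x,a(x))=h(x),\qquad\|a\|_{C^1}\le C\omega .$$

For $0\le t\le1$, set
$$H^l_t(x)=E\big(x,(a_1(x),\dots,a_{l-1}(x),ta_l(x),0,\dots,0)\big).$$
For small $\omega$, these maps are $C^1$-close to the identity and equal to it outside $K$, so they are diffeomorphisms. We have $\partial_tH^l_t=a_l\cdot(X_l\circ H_t^l)$. Thus $\psi_l^{-1}\circ H^l_t\circ(H^l_0)^{-1}\circ\psi_l$ is the flow of
$$\big(a_l\circ(H^l_t)^{-1}\circ\psi_l\big)\,\chi f_{i(l)},$$
and its time-one map is realized at cost at most $\sup|a_l|$. Since $H^1_0=\id$, $H^{l+1}_0=H^l_1$ and $H^J_1=h$, concatenation realizes $h$ at cost less than $\eta/2+JC\omega$. This is less than $\eta$ for small $\omega$.

Once $s$ is fixed, the choice of $\omega$ uses only $C^2$ bounds on the $X_l$ and a positive lower bound on $XX^T$ on $K$. These bounds persist under $C^3$-small changes of $f$ on $K'$.\eop

The trajectories of this move have length at most $C\eta$, where $C$ depends only on $f$ and $K'$. By decreasing $\eta$, we can therefore make a given continuous function vary arbitrarily little along them.

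Next we recall the nilpotent approximation theorem~\cite{Bel96},~\cite[Chapter~2]{Jean14}. Suppose that the $f_i$ are smooth and their brackets of length at most $d$ span $\R^n$ at $x^*$. Then there are smooth coordinates $z$ centered at $x^*$ and integer weights $1\le w_l\le d$ with the following property. For the dilations $\Delta_rz=(r^{w_1}z_1,\dots,r^{w_n}z_n)$, the fields
$$f_i^r=r\,(\Delta_{1/r})_*f_i$$
converge as $r\to0$, locally uniformly with all derivatives, to polynomial fields $\hat f_i$ that are bracket generating on $\R^n$.

For finite $k$, apply this theorem to the Taylor polynomials of the $f_i$ at $x^*$ of order $d'=\max\{d,3\}\le k$. After rescaling, the derivatives of order at most three of the $l$-th component of a remainder are $o(r^{1-w_l+d'})$. Hence, under Assumption~\ref{as1}, $f_i^r\to\hat f_i$ in $C^3$ on compact sets.

If a move $v$ realizes $h$ for the system $f^r$, then $rv(t,\Delta_{1/r}z)$ realizes $\Delta_rh\Delta_r^{-1}$ for $f$, at $r$ times the cost. Also, each $h\in\G(\Omega)$ is a finite product of maps that are arbitrarily $C^1$-close to the identity and have a common compact support in $\Omega$. Applying Lemma~\ref{lem1} to $\hat f$, we obtain the following scaling property.
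\begin{itemize}
\item[(S)] If $\Omega\subset\R^n$ is open and bounded and $h\in\G(\Omega)$, there is $C_h$ such that, for all small $r$, the map $\Delta_rh\Delta_r^{-1}$ is realized by a move in $\Delta_r\Omega$ of cost less than $C_hr$.
\end{itemize}

Put $w=w_1\cdots w_n$ and
$$\nu(z)=\Big(\sum_l z_l^{2w/w_l}\Big)^{1/(2w)},\qquad\sigma=\ln\nu .$$
Then $\nu\circ\Delta_r=r\nu$, and near $x^*$
\begin{equation}\label{gauge}
C^{-1}\|x-x^*\|\le\nu(x)\le C\|x-x^*\|^{1/d}.
\end{equation}
We write $B_r=\{\nu<r\}$, $B_r^\times=B_r\setminus\{x^*\}$ and $A_j=\{|\sigma-j|<1\}$. Each $z\ne0$ has the form $\Delta_\nu\theta$ with $\theta\in\Sigma=\{\nu=1\}$. A map is called \emph{radial} if it preserves $\theta$ and acts on $\sigma$ alone.

\begin{lemma}\label{lem2}
For each $\eta>0$, the following holds for all sufficiently small $r$. Given any $h\in\G(B_r^\times)$ and any $\mu>0$, there is a move in $B_{8r}^\times$ of cost less than $\eta$ that realizes $h$ and whose trajectories in $B_{8r}$ satisfy
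\begin{equation}\label{local}
\nu(x(t))\le\max\{8\nu(x(0)),\,8\nu(x(1)),\,\mu\},\qquad0\le t\le1.
\end{equation}
\end{lemma}

\noindent\emph{Proof.} We shrink the support of $h$, perform $h$ at the small scale, and expand again.

Choose a smooth $S:\R\to\R$ such that $S(\sigma)-\sigma$ is nondecreasing, equals $-1$ for $\sigma\le1/4$, and equals $0$ for $\sigma\ge3/4$. For integers $j$, define the radial maps
$$S_j(\sigma)=j+S(\sigma-j),\qquad R_j=S_{j-1}^{-1}\circ S_j .$$
Then $R_j\in\G(A_j)$ and $R_j=\Delta_{e^j}R_0\Delta_{e^j}^{-1}$. Since $S_j\le S_{j-1}$, the map $R_j$ does not increase $\sigma$. By~(S), for all sufficiently negative $j$ it is realized by a move in $A_j$ of cost less than $C_0e^j$. Put $b=\lceil\ln r\rceil$, and take $r$ so small that this applies to all $j\le b$, that $\overline{B_{8r}}$ lies in the coordinate chart, and that $6C_0e^b<\eta/2$. These conditions do not involve $h$ or $\mu$.

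Let $h$ be supported in $\{\sigma_0\le\sigma<b\}$. By~(S), there is $r'=e^{-L}$, $L\in\mathbb N$, such that $r'r<\mu$ and $h'=\Delta_{r'}h\Delta_{r'}^{-1}$ is realized by a move in $B_{r'r}^\times$ of cost less than $\eta/2$. Fix an integer $a\le\sigma_0-L-1$. For $a<j\le b$, the map
$$S_a^{-1}S_j=R_{a+1}\circ\dots\circ R_j$$
lowers $\sigma$ by exactly $1$ on $\{a+2\le\sigma\le j\}$. Hence
$$R=(S_a^{-1}S_{b-L+1})\circ\dots\circ(S_a^{-1}S_b)$$
coincides with $\Delta_{r'}$ on the support of $h$, and so $h=R^{-1}h'R$. The map $R$ is realized in $B_{8r}^\times$ at cost less than
$$\sum_{i\ge0}\ \sum_{j\le b-i}C_0e^j<3C_0e^b .$$
Run this move, then the move for $h'$, and then the first move in reverse. The total cost is less than $\eta$.

No $R_j$ increases $\nu$, and during its move a point either rests or stays in $A_j$. Thus $\nu(x(t))\le e^2\nu(x(0))$ in the first phase. By time reversal, $\nu(x(t))\le e^2\nu(x(1))$ in the third phase. In the second phase a point rests or stays in $B_\mu$. As $e^2<8$, this proves~\eqref{local}.\eop

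The last lemma does not involve the control system. Note that $P_*\ge P$ and $P_*\ge P(x^*)$. The function $P_*$ is continuous, because $|P_*(x)-P_*(y)|$ is at most the oscillation of $P$ on the segment $[x,y]$ whenever this segment lies in $D$. For $c>P(x^*)$, the set $\{P_*<c\}$ is the component of $\{P<c\}$ containing $x^*$.

\begin{lemma}\label{lem3}
For every $\delta>0$ and every small $r>0$, there is a smooth vector field $Y(t,x)$, $t\ge0$, with the following properties. On bounded time intervals it has compact support in $D\setminus B_{r/3}$. Its flow $G_t$, $G_0=\id$, satisfies, for each $x\in D$,
$$
P_*(G_tx)\le P_*(x)+\delta\ \text{ for all }t\ge0,\qquad G_tx\in B_r\ \text{ for all large }t.
$$
\end{lemma}

\noindent\emph{Proof.} Take a Morse function $Q$ with $|Q-P_*|<\delta/4$. Its sublevel sets are compact. Let $\chi_0\ge0$ be smooth and vanish exactly on $\overline{B_{r/3}}$. Let $\chi_1\ge0$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Denote by $\varphi_t$ the flow of
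$$\dot x=-\chi_0(x)\,\chi_1(Q(x)-t)\,\nabla Q(x).$$
Since $Q$ does not increase along this flow, $P_*(\varphi_tx)\le P_*(x)+\delta/2$. Each trajectory eventually solves $\dot x=-\chi_0\nabla Q$. By the invariance principle, its limit set is a connected subset of $\overline{B_{r/3}}\cup\{\nabla Q=0\}$. So the trajectory either eventually stays in $B_{r/2}$ or converges to one of the critical points $p_1,p_2,\dots$ of $Q$ outside $\overline{B_{r/3}}$.

Fix radii $r/2=r_0<r_1<\dots<r$. We construct an isotopy $\Psi_t$, $\Psi_0=\id$, in stages. Stage $j$ occupies the interval $[j-1,j]$ and has three properties: it has compact support in $D\setminus\overline{B_{r_{j-1}}}$; it carries $\Psi_{j-1}(p_j)$ into $B_{r_j}$; and at no time does it raise $P_*$ by more than $2^{-j-1}\delta$. If there is no point $p_j$, or if $\Psi_{j-1}(p_j)\in B_{r_j}$, the stage is trivial.

Otherwise, fix $r'\in(r_{j-1},r_j)$ and put $\xi=2^{-j}\delta/6$, $y=\Psi_{j-1}(p_j)$ and $a=P_*(y)$. Join $y$ to $x^*$ by a path in $\{P_*<a+\xi\}$. Follow it up to the first point $y'$ at which $P_*=a-\xi$ or $\nu=r'$. This part of the path lies in the open set
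$$O_a=\{a-2\xi<P_*<a+\xi\}\setminus\overline{B_{r_{j-1}}},$$
so an isotopy with compact support in $O_a$ takes $y$ to $y'$. If $y'\notin\overline{B_{r'}}$, repeat from $y'$ with $a-\xi$ in place of $a$. The process ends after finitely many steps because $P_*$ is bounded below. We concatenate these isotopies smoothly in time.

An arbitrary point rests until the first step for which it lies in the current set $O_a$. At that moment $P_*>a-2\xi$. For the rest of the stage the point stays in $\{P_*<a+\xi\}$, since this set contains $O_a,O_{a-\xi},\dots$ Hence $P_*$ rises by less than $3\xi=2^{-j-1}\delta$, as required.

Put $G_t=\Psi_t\circ\varphi_t$, and let $Y$ be its generator. The support condition and the bound on $P_*$ follow from the construction. All $\Psi_t$ fix $B_{r/2}$. Moreover, for $t\ge j$, the map $\Psi_t$ sends the fixed neighborhood $\Psi_j^{-1}(B_{r_j})$ of $p_j$ onto $B_{r_j}$. In both alternatives for $\varphi_tx$, therefore, $G_tx\in B_r$ for large $t$.\eop

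\noindent\emph{Proof of Theorem~\ref{thm1}.} Put $\eta=U\varepsilon/2$. Choose $r$ so small that Lemma~\ref{lem2} applies to the radius $4r$ and $P\le P(x^*)+\delta/2$ on $B_{32r}$. As $B_{32r}$ is connected,
\begin{equation}\label{small}
P_*\le P(x^*)+\delta/2\quad\text{on }B_{32r}.
\end{equation}
Let $Y$ and $G_t$ be given by Lemma~\ref{lem3} for $r$ and $\delta/2$.

\emph{Step 1.} We split the increments of $G_t$ into an inner and an outer factor. Let $\zeta$ be a smooth function with compact support in $B_{4r}$ and equal to $1$ on $B_{3r}$. For $s<s'$ in an interval $[l,l+1]$, let $\alpha\in\G(B_{4r}^\times)$ be the flow of $\zeta Y$ from time $s$ to time $s'$, and put $\beta=G_{s'}G_s^{-1}\alpha^{-1}$.

If $s'-s$ is small, then $\beta$ is the identity on $B_{5r/2}$. It is then supported in a compact subset of $D\setminus\overline{B_{2r}}$ that depends only on $l$. Also, $\beta\to\id$ in $C^1$, uniformly on $[l,l+1]$, as $s'-s\to0$. Subdividing each interval $[l,l+1]$ finely enough and using Lemma~\ref{lem1}, we obtain times $0=s_0<s_1<\dots\to\infty$ with
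$$G_{s_{j+1}}G_{s_j}^{-1}=\beta_j\alpha_j,\qquad\alpha_j\in\G(B_{4r}^\times).$$
Here $\beta_j$ is realized by a move in $D\setminus\overline{B_{2r}}$ of cost less than $\eta$, along which $P_*$ varies by less than $\delta/2$.

\emph{Step 2.} We now define the feedback. Choose $r>\mu_0>\mu_1>\dots\to0$ such that
\begin{equation}\label{mu}
\|x-x^*\|\le\min_{[t_j,t_{j+1}]}\rho\qquad\text{whenever }\nu(x)\le8\mu_j .
\end{equation}
Let $\Lambda_0=\id$. For $j\ge1$, take a radial map $\Lambda_j\in\G(B_{2r}^\times)$ with $\Lambda_j(B_r)\subset B_{\mu_j}$. The maps $\beta_j$ and $\Lambda_{j+1}$ have disjoint supports and commute. Hence
$$
(\Lambda_{j+1}G_{s_{j+1}})(\Lambda_jG_{s_j})^{-1}=\beta_jh_j,\qquad h_j=\Lambda_{j+1}\alpha_j\Lambda_j^{-1}\in\G(B_{4r}^\times).
$$
On the first half of $[t_j,t_{j+1}]$, run the move for $h_j$ given by Lemma~\ref{lem2} with $\mu=\mu_j$. On the second half, run the move for $\beta_j$. Both can be run with amplitude at most $2\eta/\varepsilon=U$.

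The resulting feedback $u$ is $C^{k-1}$, and on bounded time intervals it has compact support in $D\setminus\{x^*\}$. Its flow $\Phi_{t,s}$ therefore consists of diffeomorphisms of $D$ that fix $x^*$. In particular, every solution extends to $[0,\infty)$ within $D$, and it suffices to treat the initial time $0$. By construction,
\begin{equation}\label{samples}
x(t_j)=\Lambda_jy_j,\qquad y_j=G_{s_j}x^0 .
\end{equation}

\emph{Step 3.} We prove (i) and (ii). Suppose that $j\ge1$ and $y_j,y_{j+1}\in B_r$. By~\eqref{samples}, both $x(t_j)$ and $x(t_{j+1})$ lie in $B_{\mu_j}$. The move for $\beta_j$ vanishes there, so the solution rests on the second half of $[t_j,t_{j+1}]$. Then~\eqref{local} gives
\begin{equation}\label{rate}
\nu(x(t))\le8\mu_j,\qquad t_j\le t\le t_{j+1}.
\end{equation}
By Lemma~\ref{lem3}, this holds for all large $j$, and~\eqref{mu} yields (i).

If $x^0\in B_{r/3}$, then $y_j=x^0$ for all $j$, so~\eqref{rate} holds for all $j\ge1$. Given a neighborhood $\Omega$ of $x^*$, all these solutions therefore lie in $\Omega$ after one common time $t_J$. On $[0,t_J]$ the feedback vanishes in a neighborhood of $x^*$. This proves (ii).

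\emph{Step 4.} We prove (iii). Either $x(t_j)=y_j$ or $x(t_j)\in B_{2r}$. By Lemma~\ref{lem3}, by~\eqref{small}, and since $P(x^*)\le P_*(x^0)$, we get $P_*(x(t_j))\le P_*(x^0)+\delta/2$. This bound persists on the first half of $[t_j,t_{j+1}]$, where the solution rests or stays in $B_{32r}$. On the second half, $P_*$ rises by less than $\delta/2$. Since $P\le P_*$, property (iii) follows.

\emph{Step 5.} For $\pi_\varepsilon$-solutions, define
\begin{equation}\label{sampled}
\tilde u(t,x)=u(t,\Phi_{t,t_j}x),\qquad t_j\le t<t_{j+1}.
\end{equation}
This feedback is $C^{k-1}$ because $u$ vanishes for $t$ near each $t_j$. It is bounded by $U$ and vanishes at $x^*$. By uniqueness for~\eqref{sys} with an open-loop control, its $\pi_\varepsilon$-solutions are the classical solutions under $u$.\eop

\noindent\emph{Proof of Theorem~\ref{thm2}.} Put $V=\{P<c\}$, $\eta=U\varepsilon/4$ and $\xi=\delta/16$.

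\emph{Step 1.} We gather the critical points in a ball. Choose a Morse function $Q$ with $|Q-P|<1$ and $\nabla Q\cdot\nabla P>0$ on $\{P\ge c\}$. It has finitely many critical points, all in $V$. The forward flow of $-\nabla Q$ preserves $V$ and brings each compact subset of $D$ into $V$ in finite time. Applying this to a path between two points of $V$, we see that $V$ is connected.

Fix a small $r$ with $\overline{B_{2r}}\subset V$. After composing $Q$ with an element of $\G(V)$, we may assume that all its critical points lie in $B_r$. The sublevel sets of $Q$ remain compact, and $Q$ is unchanged near $\{P\ge c\}$.

\emph{Step 2.} On $W=D\setminus B_r$, we construct a descent field tangent to the boundary, as is done in Morse theory on manifolds with boundary (cf.~\cite[Section~2.4]{KM07}). Near $\partial B_r$, use the coordinates $\theta\in\Sigma$ and $s=\nu-r\ge0$. Fix a Riemannian metric on $\Sigma$, and put $q(\theta)=Q(\theta,0)$ and $\kappa(\theta)=\partial_sQ(\theta,0)$. Then $\|\nabla q\|^2+\kappa^2>0$ on $\Sigma$. Consider the field
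\begin{equation}\label{Y0}
\dot\theta=-\nabla q(\theta),\qquad\dot s=-\kappa(\theta)s .
\end{equation}
Along it, for all small $s>0$,
$$
\dot Q\le-\|\nabla q\|^2+Cs\|\nabla q\|-s\kappa^2+Cs^2\le-s\big(\|\nabla q\|^2+\kappa^2\big)+C's^2<0 .
$$
By a partition of unity, we obtain a smooth field $Y$ on $W$ that equals~\eqref{Y0} near $\partial B_r$, equals $-\nabla Q$ outside $B_{2r}$, and satisfies $\dot Q<0$ outside the compact set $Z=\{s=0,\ \nabla q=0\}$.

Choose $\kappa_0>0$ and a neighborhood $O$ of $Z$ in $W$ on which~\eqref{Y0} holds and $|\kappa|>\kappa_0$. A trajectory starting in the interior of $W$ remains in the interior and tends to $Z$. It eventually stays in $O$, and from then on $\kappa$ keeps its sign along it. Since $s\to0$, this sign is positive. Hence $s=O(e^{-\kappa_0t})$.

We also need a uniform estimate for interior trajectories starting in $V$. They stay in the compact set $\overline V\cap W$. Let $O'$ be a neighborhood of $Z$ with compact closure in $O$. Outside $O'$, the function $Q$ decreases at a rate bounded away from zero, so the total time spent outside $O'$ is uniformly bounded. Each passage from $W\setminus O$ to $O'$ uses a definite amount of this time. So the number of maximal time intervals spent in $O$ during which $O'$ is visited is uniformly bounded. On each such interval, $\ln s$ is monotone with speed at least $\kappa_0$. Therefore the total time spent outside $\{s<\mu\}$ is at most $C(1+|\ln\mu|)$.

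\emph{Step 3.} We collapse the ball. Take a radial diffeomorphism of $D\setminus\overline{B_r}$ onto $D\setminus\{x^*\}$ that is the identity outside $B_{2r}$ and replaces $\nu$ by $\nu-r$ near $\partial B_r$. Transport $Y$ by this map. Then multiply it by a smooth nonnegative function with compact support in $D$ that equals $1$ on $\{P\le c+2\xi\}$. Denote the result again by $Y$. Near $x^*$ it has the dilation-invariant form
\begin{equation}\label{hom}
\dot\theta=-\nabla q(\theta),\qquad\dot\sigma=-\kappa(\theta).
\end{equation}
Since $\dot\sigma$ is bounded, its flow $\varphi_t$ is complete on $D\setminus\{x^*\}$. Put $\varphi_tx^*=x^*$. The set $V$ is forward invariant. By Step~2, each trajectory in $V$ satisfies $\nu=O(e^{-\kappa_0t})$ and spends time at most $C(1+|\ln\mu|)$ outside $B_\mu$.

\emph{Step 4.} We realize $\varphi_\tau$ for a small $\tau>0$. Apply Lemma~\ref{lem1} to $\hat f$ with $\Omega=A_0$, $K=\{|\sigma|\le3/4\}$ and cost $1$. After rescaling, it gives $\omega>0$ and an even integer $j_0$ with the following property. If $h$ is supported in $K$, $\|h-\id\|_{C^1}\le\omega$ and $j\le j_0$, then $\Delta_{e^j}h\Delta_{e^j}^{-1}$ is realized by a move in $A_j$ of cost less than $e^j$. Decrease $j_0$ so that $e^{j_0}<\eta$, $e^{j_0+1}<r$, and~\eqref{hom} holds for $\sigma<j_0+1$.

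Let $\zeta(\sigma)$ be smooth and $2$-periodic, equal to $1$ within distance $1/3$ of the even integers and to $0$ within distance $1/3$ of the odd integers. Let $\alpha$ be the time-$\tau$ map of the field that equals $\zeta Y$ on $\{\sigma<j_0+1\}$ and vanishes elsewhere. Put $\beta=\varphi_\tau\alpha^{-1}$.

The map $\alpha$ is a product of maps supported in the disjoint sets $\{|\sigma-j|\le3/4\}$, with $j\le j_0$ even. For small $\tau$, the map $\beta$ is the identity on $\{|\sigma-j|\le1/4\}$ for all even $j\le j_0$. It is therefore a product of maps supported in the sets $\{|\sigma-j|\le3/4\}$, with $j<j_0$ odd, and of one more map $\beta'$. The latter is supported in a compact subset of $D\setminus\overline{B_{e^{j_0}}}$ that does not depend on $\tau$.

By dilation invariance, the factor with index $j$ is conjugate by $\Delta_{e^j}$ to one of two maps supported in $K$, according to the parity of $j$. These two maps and $\beta'$ tend to the identity in $C^1$ as $\tau\to0$. Hence one small $\tau$ serves for all factors. The factor with index $j$ is realized by a move in $A_j$ of cost less than $e^j$. The map $\beta'$ is realized by a move in $D\setminus\overline{B_{e^{j_0}}}$ of cost less than $\eta$, along which $P$ varies by less than $2\xi$.

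\emph{Step 5.} We treat the outer region and assemble the feedback. For $l\ge1$, put $\Omega_l=\{|P-c-l\xi|<\xi\}$. Choose a smooth $\chi_l\ge0$ with compact support in $\Omega_l$ that is positive on $\{|P-c-l\xi|\le\xi/2\}$. Let $\gamma_l$ be the flow of $-\chi_l\nabla Q$ for a positive time so short that, by Lemma~\ref{lem1}, it is realized by a move in $\Omega_l$ of cost less than $\eta$.

Divide $[0,\varepsilon]$ into four equal parts. On them run, in turn, the moves for the factors of $\alpha$, for the factors of $\beta$, for the $\gamma_l$ with $l$ odd, and for the $\gamma_l$ with $l$ even. The moves of one group act in disjoint open sets, which form a locally finite family in $D\setminus\{x^*\}$, so we run them simultaneously. Extend the feedback periodically, and put $u(t,x^*)=0$.

All amplitudes can be taken at most $U$, and that of the move in $A_j$ at most $4e^j/\varepsilon$. Thus $\|u\|\le4e\nu/\varepsilon$ near $x^*$. With~\eqref{gauge}, this gives continuity and the stated bound on $u$. During each part of the period, a solution in $D\setminus\{x^*\}$ rests or remains in the compact support of one move. It cannot leave $D$ or reach $x^*$ in either direction of time. So all solutions, including the constant one at $x^*$, are unique and global.

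\emph{Step 6.} It remains to verify (i)--(iii). The period map $h$ is $\varphi_\tau$ followed by the odd and then the even $\gamma_l$. It preserves $V$ and equals $\varphi_\tau$ there. Each of these three maps either fixes a given point of $\{P\ge c\}$ or strictly lowers its value of $P$, and no such point is fixed by all three. Hence $P\circ h<P$ on $\{P\ge c\}$. By compactness of the sets $\{c\le P\le c'\}$, orbits starting in a compact set enter $V$ after a bounded number of periods.

The function $\max\{P,c\}$ does not increase from one sampling instant to the next, and it varies by at most $2\xi$ on each part of a period. Allowing for an incomplete first and last period, we obtain (ii), since $16\xi=\delta$.

Near $x^*$, the value of $\nu$ changes by at most a factor $e^4$ during one period. By~\eqref{hom}, it also changes by a bounded factor along $\varphi_t$, $0\le t\le\tau$. The two estimates at the end of Step~3 therefore pass to the orbits of $h$ in $V$, and then to the solutions. In view of~\eqref{gauge}, they give (i), with $\lambda=\kappa_0\tau/\varepsilon$, and (iii).

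For $\pi_\varepsilon$-solutions, use~\eqref{sampled} again. The feedback $\tilde u$ is $\varepsilon$-periodic and is $C^{k-1}$ for $x\ne x^*$. Near $x^*$ it satisfies $\|\tilde u\|\le4e^5\nu/\varepsilon$, so it has all the required properties.\eop

\noindent\emph{Proof of Proposition~\ref{prop}.} In both settings, solutions depend continuously on the initial state. Suppose that an open neighborhood $V$ of $x^*$ and a set $\Omega\subset D$ satisfy, for all solutions,
\begin{equation}\label{trap}
x(t_j)\in V\ \Longrightarrow\ x(t_l)\in\Omega\quad\text{for all }l\ge j .
\end{equation}
A compact set $K\subset D$ is covered by finitely many of the open sets $\{x(0):x(t_j)\in V\}$. Hence, at one common instant $t_l$, all solutions issued from $K$ lie in $\Omega$. Thus every compact subset of $D$ can be deformed within $D$ into $\Omega$. In particular, $H_*(\Omega)\to H_*(D)$ is onto.

(a) Let $\Omega\subset D$ be a Euclidean ball centered at $x^*$. In the first two cases, \eqref{trap} holds for some $V$. In the third case, the deformation of compact sets into $\Omega$ is immediate. So all homotopy groups of $D$ vanish, and $D$ is contractible by Whitehead's theorem.

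(b) Let $h$ be the period map, and let $V$ have compact closure in $D$. By compactness, there is $J$ such that each $x\in\overline V$ satisfies $h^j(x)\in V$ for some $1\le j\le J$. All forward orbits from $V$ then lie in the compact set $\bigcup_{j=0}^Jh^j(\overline V)$. So~\eqref{trap} holds with a finite polyhedron $\Omega\subset D$, and $H_*(D)$ is finitely generated.

(c) Otherwise,~\eqref{trap} would hold with $\Omega=\{P<c'\}$ and some $V$.\eop

\end{document}
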